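# Tight Variance Bounds for Influence Spread with Decreasing Diffusion Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the independent cascade model in which all edge probabilities at step $t$ are multiplied by a common non-increasing coefficient $a_t$, and ask how this decay limits the fluctuations of the cascade. We divide the variance of the cascade size by its mean and by the largest influence of a single node. For every schedule $(a_t)$, we determine the worst case of this ratio over all directed networks, up to an absolute constant. It is the value of an explicit linear program, and it is finite exactly when the schedule decays at a uniform exponential rate. For geometric decay $a_t=\delta^{t-1}$ the answer is $\Theta((1-\delta)^{-1/2})$, with no dependence on the size, degree or depth of the network. In this case we also prove an exponential tail bound at the same scale. On $n$ nodes, the answer is $\Theta(\log n)$ for a fixed power law and $\Theta(\log\log\log n)$ for a fixed stretched exponential.

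## 1 Introduction

Influence maximization asks for a few initial nodes whose expected cascade in a social network is as large as possible [Kempe et al.(2015)]. This expectation is commonly estimated by simulation. The variance of the cascade size therefore controls both the cost of evaluating a seed set and the risk of using it.

To model the loss of trust along a chain of friends, [Ding] multiplies the probabilities of the independent cascade (IC) model by $\delta^{t-1}$ at step $t$, and studies seed sets that are robust to the failure of some seeds. That paper regards simulation as too slow, and replaces it with a recursion cut off at a depth determined by the maximum in-degree. General time-decaying cascades were studied by [Ohsaka et al.(2016)], who proved that their influence is submodular. We ask whether the decay already makes simulation cheap, and which kinds of decay do so.

The closest results concern time-independent probabilities with a deadline of $\tau$ steps. Let $F(S)$ be the influence of a seed set $S$, and let $\chi$ be the largest influence of one node. [Sadeh et al.(2020)] bound the variance by $\tau\chi F(S)$ for a class of models containing IC, and show with a critical binary tree that the factor $\tau$ is necessary. [Spaeh et al.(2026)] extend the IC bound to exponential moments. Both arguments pay once for every step.

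Decaying cascades have two features that such arguments miss. (1) *No fixed deadline*: even under geometric decay, a cascade on $n$ nodes can last for order $\log n$ steps. (2) *Stronger restarts*: a node reached at step $r$ would see larger probabilities at all later steps if it were itself the seed. Its influence as a seed is still at most $\chi$, which constrains many steps at once.

We turn the second feature into one linear constraint for each $r$, and call the value of the resulting linear program the *capacity* of the schedule. We first prove that the capacity can replace $\tau$ in the variance bound (Theorem 1). We then show that for every schedule some directed acyclic network attains this bound within a factor of 600 (Theorem 2). Next, for geometric decay, we prove an exponential moment bound (Theorem 3) and apply it to the robust objective of [Ding]. Finally, we characterize the schedules of finite capacity and evaluate the standard decay laws.

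The upper bound uses a noise-sensitivity quantity in the sense of [Benjamini et al.(1999)], and identity (4) below is a one-edge relative of the dynamical Russo formula of [Tassion and Vanneuville(2022)]. Controlling a percolation cluster by exploring it and comparing with a larger parameter is also the theme of [Vanneuville(2023)].

## 2 Problem Formulation

A *network* is a finite simple directed graph $G(V,E)$ with a probability $p_e\in(0,1]$ on each edge. We make two assumptions throughout.

**Assumption 1** (Independent Cascade). *The seeds are activated at time $0$. At step $t\ge1$, each node activated at time $t-1$ tries each of its out-edges $e$. The trial $(e,t)$ succeeds independently with probability $a_tp_e$. An inactive node that receives a successful trial is activated at time $t$.*

**Assumption 2** (Decreasing Schedule). *The coefficients satisfy $1=a_1\ge a_2\ge\cdots\ge0$. Steps with $a_t=0$ are not performed.*

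Each edge is tried at most once. For a nonempty seed set $S$, let $X(S)$ be the final number of active nodes, $F(S)=\mathbb EX(S)$, and $\chi=\max_vF(\{v\})$. Our problem is to determine

$$\Gamma(a)=\sup_{G,p,S}\frac{\operatorname{Var}X(S)}{\chi F(S)}.\tag{1}$$

We write $\Gamma_n(a)$ for the supremum over networks with at most $n$ nodes. The average of $N$ simulations has mean squared error at most $\varepsilon^2\chi F(S)$ on all instances exactly when $N\ge\Gamma(a)/\varepsilon^2$.

For $1\le r\le t$ with $a_t>0$, define

$$\kappa(r,t)=\begin{cases}1,&t=r,\\ 1-a_t/a_{t-r},&t>r.\end{cases}$$

For $t>r$, this is the fraction of a trial's success probability lost through a delay of $r$ steps. It is non-decreasing in $r$. For a horizon $H$ with $a_H>0$, let

$$C_H=\max\Big\{\sum_{t=1}^H\rho_t\ :\ \rho\ge0,\ \ \sum_{t=r}^H\kappa(r,t)\rho_t\le1\ \text{ for }1\le r\le H\Big\}.\tag{2}$$

Every feasible $\rho$ has $\rho_t\le1$, and $1\le C_H\le H$. The *capacity* of the schedule is $C(a)=\sup_HC_H$.

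## 3 Variance Analysis

In this section, we show that the variances contributed by the individual steps form, after scaling, a feasible solution of (2). Let $P_w$ be the probability that node $w$ is activated from $S$.

**Theorem 1.** *For every schedule, network and seed set,*

$$\operatorname{Var}X(S)\le C(a)\,\chi\sum_{w\in V}P_w(1-P_w)\le C(a)\,\chi F(S).$$

*Moreover, $\Gamma_n(a)\le C_H+1$ whenever $a_H>0$ and either $H\ge n$ or $a_H\le n^{-4}$.*

*Proof of Theorem 1.* Perform the trials of each step one at a time, in a fixed order of the edges. A *history* $h$ is a sequence of outcomes of the first few trials. Unless the cascade has ended, $h$ determines the next trial $(e,t)$ and its success probability $q=a_tp_e$. Let $h1$ and $h0$ be the extensions of $h$ by a success and by a failure.

Let $M(h)$ be the expected final size of the cascade continued from $h$, and let $\Delta(h)=M(h1)-M(h0)$. Since martingale increments are orthogonal,

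$$\operatorname{Var}X(S)=\sum_t\sigma_t^2,\qquad \sigma_t^2=\sum_{h:\text{ next trial at step }t}\Pr(h)\,q(1-q)\,\Delta(h)^2 .$$

Fix $r\ge1$. We generate the trials by thinning those of a cascade whose clock is $r$ steps behind. Let $U_e,U'_e$ $(e\in E)$ be independent and uniform on $(0,1)$, and put

$$b_{e,t}=\begin{cases}1,&t\le r,\\ a_{t-r}p_e,&t>r,\end{cases}\qquad \omega_{e,t}=\mathbf 1\{U_e\le b_{e,t}\}\,\mathbf 1\{U'_e\le a_tp_e/b_{e,t}\}.\tag{3}$$

The *run from $h$* follows $h$ and then gives each further trial $(e,t)$ the outcome $\omega_{e,t}$. It has the correct law, because $\Pr(\omega_{e,t}=1)=a_tp_e$ and no edge is tried twice. Let $f_w(h)$ indicate that $w$ is active at the end of this run. With $U=(U_e)_{e\in E}$ and $\psi(u)=u(1-u)$, define

$$g_w(h)=\mathbb E[f_w(h)\mid U],\qquad \Phi(h)=\sum_w\mathbb E\,\psi(g_w(h)).$$

Then $M(h)=\sum_w\mathbb Eg_w(h)$ and $0\le\Phi(h)\le M(h)$. Also $\Phi$ vanishes when the cascade has ended, and $\Phi(\varnothing)\le\sum_wP_w(1-P_w)$ by concavity.

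Let $(e,t)$ be the next trial after $h$, and write $d_w=g_w(h1)-g_w(h0)$. The runs from $h1$ and $h0$ do not use $U_e$ or $U'_e$. Hence

$$g_w(h)=\pi g_w(h1)+(1-\pi)g_w(h0),\qquad \pi=\frac q{b_{e,t}}\mathbf 1\{U_e\le b_{e,t}\},$$

where $\pi$ has mean $q$ and is independent of $(g_w(h1),g_w(h0))$. Applying the identity

$$\psi(\pi u+(1-\pi)v)=\pi\psi(u)+(1-\pi)\psi(v)+\pi(1-\pi)(u-v)^2,$$

we obtain

$$D(h):=\Phi(h)-q\Phi(h1)-(1-q)\Phi(h0)=q\Big(1-\frac q{b_{e,t}}\Big)\sum_w\mathbb Ed_w^2\ \ge0.\tag{4}$$

We next show that few of the $d_w$ are nonzero. Call a directed walk *live* if, for each $j$, its $j$-th edge $e_j$ satisfies $U_{e_j}\le a_jp_{e_j}$. Let $R(x)$ be the set of endpoints of live walks from $x$, including $x$ itself. All lemmas are proved in the Appendix.

**Lemma 1.** *For every node $x$, we have $\mathbb E|R(x)|\le\chi$.*

**Lemma 2.** *Suppose the next trial after $h$ is $(e,t)$, where $e$ points to $x$ and $t\ge r$. Then $f_w(h1)=f_w(h0)$ for every $w\notin R(x)$.*

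Let $t\ge r$. The set $R(x)$ is determined by $U$, so $d_w=0$ whenever $w\notin R(x)$. Since $|d_w|\le1$, we get $\sum_w\mathbb E|d_w|\le\chi$. By Cauchy–Schwarz,

$$\Delta(h)^2\le\Big(\mathbb E\sum_{w\in R(x)}|d_w|\Big)^2\le\chi\sum_w\mathbb Ed_w^2.\tag{5}$$

The factor $1-q/b_{e,t}$ equals $1-q$ if $t=r$, and equals $\kappa(r,t)$ if $t>r$. In both cases (4) and (5) give

$$\chi D(h)\ge\kappa(r,t)\,q(1-q)\,\Delta(h)^2.$$

The sum $\sum_h\Pr(h)D(h)$ telescopes to $\Phi(\varnothing)$, and its terms are nonnegative. Therefore

$$\sum_{t\ge r}\kappa(r,t)\,\sigma_t^2\le\chi\sum_wP_w(1-P_w).\tag{6}$$

The numbers $\sigma_t^2$ do not depend on $r$, and (6) holds for every $r$. By (2), $\sum_{t\le H}\sigma_t^2\le C_H\chi\sum_wP_w(1-P_w)$ for every horizon $H$. This proves the first claim.

On $n$ nodes, no trial occurs after step $n$. Also $|\Delta|\le n$ and there are at most $n^2$ trials, so $\sum_{t>H}\sigma_t^2\le n^4a_H$. Since $\chi F(S)\ge1$, the second claim follows. □

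## 4 Worst-Case Network Design

In this section, we match Theorem 1 for every schedule. We start from the critical binary tree of [Sadeh et al.(2020)]. The difficulty is that a seed inside the tree sees larger probabilities, which can make its subtree supercritical and inflate $\chi$. We therefore delay the branchings to steps selected by (2).

**Theorem 2.** *For every schedule and every $H$ with $a_H>0$, there is a directed acyclic network with at most $(2^{C_H}H/a_H)^8$ nodes, and a node $s$ in it, such that*

$$\operatorname{Var}X(\{s\})\ge\frac{C_H}{600}\,\chi F(\{s\}).$$

*Consequently, $C(a)/600\le\Gamma(a)\le C(a)$.*

*Proof of Theorem 2.* A single edge of probability $1/2$ gives the ratio $1/9$ in (1), which suffices if $C_H\le66$. Assume $C_H>66$. We first round the linear program.

**Lemma 3.** *There is a set $T\subseteq\{1,\dots,H\}$ of size $\lceil C_H/4\rceil$ such that $\sum_{t'\in T,\,t'>t}\kappa(t,t')\le1$ for every $t\in T$.*

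Let $\ell=\lfloor(|T|-2)/3\rfloor$, so that $(C_H-16)/12\le\ell\le C_H$ and $\ell\ge5$. Set $t_0=0$, and for $1\le i\le\ell$ let $t_i$ be the $3i$-th smallest element of $T$. Then $t_i-t_{i-1}\ge3$ and $t_\ell+2\le H$. Put

$$Y=2^\ell H/a_H>2000,\qquad W=\lceil Y^3\rceil.$$

Take the vertices of a complete binary tree of depth $\ell$ with root $s$, and call them *hubs*. The network is built as follows.

1. Each hub of depth $i<\ell$ has its own chain of $t_{i+1}-t_i-1$ blocks, each containing $W$ nodes.
2. Each hub of depth $\ell$ has its own chain of two blocks. The first contains $W$ nodes and the second contains $W^2$ *leaves*.
3. A hub points to all nodes of its first block, and each node of a block points to all nodes of the next block of the chain. These edges have probability $1$.
4. For $1\le j\le\ell$, each node in the last block of a hub of depth $j-1$ points to both children of that hub. These edges have probability $(1-2^{-1/W})/a_{t_j}$, which is at most $1$.

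The network is layered, with the hubs of depth $i$ at level $t_i$. It has at most $2^\ell HW\le YW$ non-leaf nodes, and at most $2YW^2\le Y^8$ nodes in total.

**Lemma 4.** *In this network, $F(\{s\})\le1.01\,W^2$ and $\operatorname{Var}X(\{s\})\ge0.48\,\ell\,W^4$.*

**Lemma 5.** *In this network, $\chi\le14.8\,W^2$.*

Combining the two lemmas gives

$$\frac{\operatorname{Var}X(\{s\})}{\chi F(\{s\})}\ \ge\ \frac{\ell}{32}\ \ge\ \frac{C_H-16}{384}\ \ge\ \frac{C_H}{600}.$$

The last assertion follows by taking the supremum over $H$ and using Theorem 1. □

## 5 Influence Spread Estimation by Simulation

In this section, we restrict attention to geometric decay, $a_t=\delta^{t-1}$ with $0<\delta<1$. We strengthen the variance bound to a tail bound, so that many seed sets can be estimated at once.

### 5.1 Exponential Moments

**Theorem 3.** *Let $a_t=\delta^{t-1}$ and $B=16\chi/\sqrt{1-\delta}$. For every network, seed set $S$ and $|\lambda|\le1/B$,*

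$$\log\mathbb E\,e^{\lambda(X(S)-F(S))}\le B\lambda^2F(S).$$

*Proof of Theorem 3.* We use the notation of Section 3 with $r=\lceil(1-\delta)^{-1/2}\rceil$, and write $X=X(S)$ and $\kappa=1-\delta^r$. Since $\delta^r\le1/(1+(1-\delta)r)$,

$$r+\frac1\kappa\le\frac2{\sqrt{1-\delta}}+2\le\frac B{4\chi}.\tag{7}$$

Let $\mathcal F_t$ be generated by the first $t$ steps, and let $M_t=\mathbb E[X\mid\mathcal F_t]$. We treat the first $r$ steps one at a time, as in [Spaeh et al.(2026)], and all later steps together.

**Lemma 6.** *If $|\mu|\le1/\chi$, then $\log\mathbb E[e^{\mu M_t}\mid\mathcal F_{t-1}]\le(\mu+\chi\mu^2)M_{t-1}$.*

**Lemma 7.** *Under geometric decay, if the next trial after $h$ is at a step $t>r$, then $f_w(h1)\ge f_w(h0)$ for all $w$.*

Put $\nu=4\chi\lambda^2/\kappa$, which is at most $|\lambda|$ by (7), and let $L(h)=\lambda M(h)+\nu\Phi(h)$. Suppose the next trial after $h$ is at a step $t>r$. Lemma 7 gives $\Delta(h)=\sum_w\mathbb E|d_w|\le\chi$. As $\psi$ is $1$-Lipschitz on $[0,1]$, the difference $z=L(h1)-L(h0)$ satisfies $|z|\le2|\lambda|\Delta(h)\le1$. Using $e^z\le1+z+z^2$, we get

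$$\begin{aligned}\log\big(qe^{L(h1)}+(1-q)e^{L(h0)}\big)&\le qL(h1)+(1-q)L(h0)+qz^2\\&\le L(h)-\nu D(h)+4q\lambda^2\Delta(h)^2\\&\le L(h).\end{aligned}$$

The last line uses $D(h)\ge q\kappa\Delta(h)^2/\chi$, which follows from (4) and (5).

At the end of the cascade, $L=\lambda X$. Backward induction on histories, together with $\Phi\le M$, now yields

$$\log\mathbb E[e^{\lambda X}\mid\mathcal F_r]\le(\lambda+\nu)M_r.$$

For $0\le t\le r$, put $\lambda_t=\lambda+\nu+4\chi\lambda^2(r-t)$. By (7), $0\le\lambda_t-\lambda\le B\lambda^2\le|\lambda|$. Thus $|\lambda_t|\le2|\lambda|\le1/\chi$, and Lemma 6 gives

$$\mathbb E[e^{\lambda_tM_t}\mid\mathcal F_{t-1}]\le e^{\lambda_{t-1}M_{t-1}}\qquad(1\le t\le r).$$

Hence $\log\mathbb Ee^{\lambda X}\le\lambda_0F(S)\le(\lambda+B\lambda^2)F(S)$. □

### 5.2 Number of Simulations

Let $\hat F(S)$ be the average of $N$ independent simulations. For $0<\varepsilon\le1$ and $\Lambda>0$, Markov's inequality with $\lambda=\pm\varepsilon/(2B)$ gives

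$$\Pr\Big(|\hat F(S)-F(S)|>\varepsilon\max\{F(S),\Lambda\}\Big)\le2\exp\Big(-\frac{N\varepsilon^2\Lambda\sqrt{1-\delta}}{64\chi}\Big).\tag{8}$$

In particular, $N\ge64\,\varepsilon^{-2}(1-\delta)^{-1/2}\log(2/\eta)$ simulations achieve error at most $\varepsilon\max\{F(S),\chi\}$ with probability at least $1-\eta$, on every network.

The robust objective of [Ding] is $F_m(S)=\min_{J\subseteq S,\,|J|\le m}F(S\setminus J)$, to be maximized over $|S|\le k$, where $m<k\le n$. Define $\hat F_m$ from $\hat F$ in the same way.

**Corollary 1.** *Assume geometric decay, and let $\Lambda=\max_{|S|\le k}F_m(S)$ and $\varepsilon,\eta\in(0,1)$. If*

$$N\ge\frac{64\chi}{\varepsilon^2\Lambda\sqrt{1-\delta}}\log\frac{2(n+1)^k}{\eta},$$

*then with probability at least $1-\eta$, every $S$ with $|S|\le k$ satisfies $|\hat F_m(S)-F_m(S)|\le\varepsilon\Lambda$.*

*Proof of Corollary 1.* Apply (8) to all sets of size at most $k$ and take a union bound. Both maps $u\mapsto u\pm\varepsilon\max\{u,\Lambda\}$ are non-decreasing, so the estimates pass through the minimum over $J$. It remains to use $F_m(S)\le\Lambda$. □

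## 6 Examples

In this section, we evaluate the capacity. We will use the following observation twice:

$$t_1<t_2<\cdots\ \text{ and }\ \kappa(t_i,t_{i+1})\le2^{-i}\text{ for all }i\quad\Longrightarrow\quad C_H\ge\tfrac12\,\#\{i:t_i\le H\}.\tag{9}$$

To see this, put $\rho=1/2$ on the steps $t_i$. If $t_i$ is the first of them that is at least $r$, then $\sum_{j\ge i}\kappa(r,t_j)\le1+\sum_{j>i}\kappa(t_{j-1},t_j)\le2$. So $\rho$ is feasible.

**Corollary 2.** *$\Gamma(a)$ is finite if and only if there are $r\ge1$ and $\theta\in[0,1)$ with $a_{t+r}\le\theta a_t$ for all $t\ge1$. In that case $C(a)\le r-1+1/(1-\theta)$.*

*Proof of Corollary 2.* If the condition holds, the $r$-th constraint of (2) gives $\sum_{t\ge r}\rho_t\le1/(1-\theta)$, and each earlier $\rho_t$ is at most $1$. If it fails, then all $a_t$ are positive and $\inf_{t>r}\kappa(r,t)=0$ for every $r$. An infinite sequence as in (9) then exists, so $C(a)=\infty$. Theorem 2 transfers both conclusions to $\Gamma(a)$. □

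Uniformity matters here. A positive schedule with arbitrarily long constant stretches has $\Gamma(a)=\infty$, however fast it tends to zero.

**Deadline.** Let $a_t=1$ for $t\le\tau$ and $a_t=0$ afterwards. The constraints reduce to $\rho_t\le1$, so $C(a)=\tau$. This recovers the factor of [Sadeh et al.(2020)] for IC.

**Geometric Decay.** Let $a_t=\delta^{t-1}$. Corollary 2 and (7) give $C(a)\le2(1-\delta)^{-1/2}+1$. Conversely, take $H=\lfloor2(1-\delta)^{-1/2}\rfloor$ and $\rho_t=1/2$ for all $t\le H$. Since $1-\delta^r\le r(1-\delta)$, the left side of the $r$-th constraint is at most $\frac12\big(1+(H-r)r(1-\delta)\big)\le1$. Thus $C(a)\ge\frac12(1-\delta)^{-1/2}$.

**Power Law.** Fix $\alpha>0$ and let $a_t=t^{-\alpha}$, so that $\kappa(r,t)=1-(1-r/t)^\alpha$. This is at least $1-2^{-\alpha}$ for $r\le t<2r$, so $C_H=O(\log H)$. It is also at most $\max\{1,\alpha\}\,r/t$, so placing weight $1/(2\max\{1,\alpha\})$ on each power of two is feasible. Hence $C_H=\Theta(\log H)$.

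Theorem 1 with $H=n$ gives $\Gamma_n(a)=O(\log n)$. The network of Theorem 2 has $H^{O(1)}$ nodes, which gives the matching lower bound.

**Stretched Exponential.** Fix $0<\gamma<1$ and let $a_t=\exp(1-t^\gamma)$. By concavity,

$$\gamma rt^{\gamma-1}\le t^\gamma-(t-r)^\gamma\le rt^{\gamma-1}.$$

The first inequality gives $\kappa(r,t)\ge1-e^{-\gamma}$ for $r\le t\le r^{1/(1-\gamma)}$, and $O(\log\log H)$ such intervals cover $\{1,\dots,H\}$. By the second, (9) applies to $t_1=1$ and $t_{i+1}=\lceil(2^it_i)^{1/(1-\gamma)}\rceil$, for which $\log t_i\le e^{O(i)}$. Hence $C_H=\Theta(\log\log H)$.

Now apply Theorem 1 with $H=\lceil(1+4\log n)^{1/\gamma}\rceil$, and Theorem 2 with $H=\lfloor(\frac1{20}\log n)^{1/\gamma}\rfloor$. The latter network has at most $n$ nodes for large $n$, so $\Gamma_n(a)=\Theta(\log\log\log n)$.

The table collects these results for a fixed schedule and large $n$. Constants in the last two rows depend on $\gamma$ and $\alpha$. The middle column shows what a bound that pays for every step would cost, since a single chain of blocks keeps a cascade alive for $H$ steps using $(H/a_H)^{O(1)}$ nodes.

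| Schedule | Steps a cascade can last | $\Gamma_n(a)$ |
|---|---|---|
| Deadline $\tau$ (known) | $\tau$ | $\Theta(\tau)$ |
| $\delta^{t-1}$ | $\Omega(\log n/\log(1/\delta))$ | $\Theta((1-\delta)^{-1/2})$ |
| $\exp(1-t^\gamma)$ | $\Omega((\log n)^{1/\gamma})$ | $\Theta(\log\log\log n)$ |
| $t^{-\alpha}$ | $n^{\Omega(1)}$ | $\Theta(\log n)$ |

## 7 Conclusion

For independent cascades with a common non-increasing schedule, the worst normalized variance over directed networks equals the capacity of the schedule up to an absolute constant. Uniform exponential decay is exactly the condition that makes it finite. Under geometric decay, the number of simulations needed to estimate one seed set to within $\varepsilon\max\{F(S),\chi\}$ does not grow with the network. We have not determined whether the lower bound holds on undirected networks, or whether the capacity also governs exponential moments for every schedule.

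## A Proof of the Lemmas

*Proof of Lemma 1.* We use the usual threshold coupling, as in [Kempe et al.(2015), Ohsaka et al.(2016)]. Run a cascade from $\{x\}$ in which the trial $(e,t)$ succeeds exactly when $U_e\le a_tp_e$. Its expected size is $F(\{x\})\le\chi$.

We show by induction that the endpoint of a live walk of length $j$ is active by time $j$. The previous node of the walk is active by time $j-1$. So it tries the last edge $e_j$ at some step $j'\le j$, and $U_{e_j}\le a_jp_{e_j}\le a_{j'}p_{e_j}$. Thus every node of $R(x)$ is activated. □

*Proof of Lemma 2.* Let $T^1(y)$ and $T^0(y)$ be the activation times of $y$ in the runs from $h1$ and $h0$, with value $\infty$ if $y$ is never activated. The runs agree before step $t$. Any trial other than $(e,t)$ that occurs in both runs has the same outcome in both.

Suppose $T^1(y)\ne T^0(y)$, and let $u\ge t$ be the smaller value. We show by induction on $u$ that there is a live walk from $x$ to $y$ of length at most $u-t$. This implies the lemma.

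In the run attaining $u$, the node $y$ receives a successful trial $(e',u)$ from a node $y'$ activated at time $u-1$. If this trial is $(e,t)$, then $y=x$ and the empty walk suffices. Otherwise $T^1(y')\ne T^0(y')$, since the same trial would else occur and succeed in both runs.

The smaller activation time of $y'$ is at most $u-1$. Hence $u>t$, and by induction there is a live walk from $x$ to $y'$ of some length $j-1\le u-1-t$. As $u>t\ge r$, the outcome of $(e',u)$ is given by (3), so

$$U_{e'}\le a_{u-r}p_{e'}\le a_jp_{e'},$$

where we used $j\le u-t\le u-r$. Appending $e'$ gives the required live walk. □

*Proof of Lemma 3.* We use the standard method of random rounding with alterations. Let $\rho$ be optimal in (2), and select each $t$ independently with probability $\rho_t/2$. Keep a selected $t$ if the sum of $\kappa(t,t')$ over the selected $t'>t$ is at most $1$.

This sum has mean at most $1/2$ and is independent of whether $t$ is selected. By Markov's inequality, $t$ is kept with probability at least $\rho_t/4$. So some outcome keeps at least $\lceil C_H/4\rceil$ steps. The kept set and all its subsets satisfy the required inequalities. □

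*Proof of Lemma 4.* With seed $s$, an edge entering level $t$ can be tried only at step $t$. We may therefore sample all outcomes in advance, and call the successful edges *open*.

Call a hub other than $s$ *open* if at least one of its $W$ in-edges is open. Hubs are open independently with probability $1/2$. Let $Z$ count the hubs of depth $\ell$ that are open together with all their ancestors other than $s$. Then $Z$ is the size of generation $\ell$ of a branching process with offspring law $\mathrm{Bin}(2,1/2)$. Thus $\mathbb EZ=1$ and $\operatorname{Var}Z=\ell/2$.

Let $\mathcal G$ be the event that the following hold in every chain:

- each node of the second block is joined to the hub by an open path of two edges;
- each node of a later block has an open in-edge.

For a given node, the condition fails with probability at most $(1-a_H^2)^W\le e^{-Y}$. So $\Pr(\mathcal G^c)\le Y^8e^{-Y}$.

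On $\mathcal G$, an active hub activates the whole last block of its chain. Exactly $W^2Z$ leaves are then activated, and $|X(\{s\})/W^2-Z|\le Y/W\le Y^{-2}$. On every outcome this difference is at most $2Y$. Since $Y>2000$,

$$\big\|X(\{s\})/W^2-Z\big\|_2\le Y^{-2}+2Y^5e^{-Y/2}\le0.01.$$

Therefore $F(\{s\})\le1.01W^2$ and $\operatorname{Var}X(\{s\})\ge(\sqrt{\ell/2}-0.01)^2W^4\ge0.48\,\ell W^4$. □

*Proof of Lemma 5.* Let the seed be a node $v$ at level $r$. The non-leaf nodes contribute at most $YW\le0.01W^2$ to its influence. Lemma 4 covers the case $r=0$, and if $r>t_\ell$ then $v$ reaches at most $W^2$ leaves.

Otherwise, let $i\ge1$ be the least index with $t_i\ge r$. The node $v$ reaches at most two hubs of depth $i$. For $j>i$, the edges entering a hub of depth $j$ can be tried only at step $t_j-r$. Compared with the cascade from $s$, their success probabilities are multiplied by

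$$K_j=\frac{a_{t_j-r}}{a_{t_j}}=\frac1{1-\kappa(r,t_j)}.$$

The function $u\mapsto1-(1-u)^W$ is concave on $[0,1]$ and vanishes at $0$. So such a hub is open with probability at most $\min\{1,K_j/2\}$, independently of the other hubs.

For $K\ge1$ we have $\min\{2,K\}\le1+2(1-1/K)$. Hence the expected number of active hubs of depth $\ell$ is at most

$$2\prod_{j>i}\min\{2,K_j\}\le2\exp\Big(2\sum_{j>i}\kappa(r,t_j)\Big)\le2\exp\Big(2\sum_{j>i}\kappa(t_i,t_j)\Big)\le2e^2,$$

by Lemma 3. Each of these hubs has $W^2$ leaves, and $2e^2+0.01<14.8$. □

*Proof of Lemma 6.* We use the following known inequality. Let $Z$ be a nonnegative monotone submodular function of a random set with independently chosen elements, and suppose its marginal values are at most $\chi$. Then $Z/\chi$ is self-bounding [Vondrák(2010)], so by [Boucheron et al.(2000)],

$$\log\mathbb Ee^{\mu(Z-\mathbb EZ)}\le(e^{\mu\chi}-1-\mu\chi)\,\mathbb EZ/\chi\qquad\text{for all real }\mu.$$

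For $|\mu|\chi\le1$, the right side is at most $\chi\mu^2\mathbb EZ$. It suffices to show that, given $\mathcal F_{t-1}$, the variable $M_t$ is such a function of the set $I$ of successful trials at step $t$.

Let $A$ be the set of nodes active after step $t-1$. Using fresh uniform variables, let each trial $(e,u)$ with $u>t$ succeed exactly when $U_e\le a_up_e$. For $x\notin A$, let $R_x$ be the set of endpoints of walks from $x$ that avoid $A$ and whose $j$-th edge $e_j$ satisfies $U_{e_j}\le a_{t+j}p_{e_j}$ for each $j$. For $x\in A$, let $R_x=\varnothing$.

Every node activated at time $t$ or later lies in $R_x$ for the head $x$ of some trial in $I$, as we see by following its chain of activations backwards. Conversely, the induction of Lemma 1 shows that all nodes of these sets are activated. Thus

$$M_t=|A|+\mathbb E\Big|\bigcup_{x\text{ head of a trial in }I}R_x\Big|,$$

where the expectation is over the fresh variables. This is a constant plus an average of coverage functions of $I$, so it is nonnegative, monotone and submodular. Since $R_x\subseteq R(x)$, its marginal values are at most $\chi$ by Lemma 1. □

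*Proof of Lemma 7.* For $u>r$, formula (3) reads $\omega_{e,u}=\mathbf 1\{U_e\le a_{u-r}p_e,\ U'_e\le\delta^r\}$, which is non-increasing in $u$. With the notation of Lemma 2, we prove $T^1(y)\le T^0(y)$ by induction on $u=T^0(y)<\infty$. The case $u<t$ is immediate.

Otherwise, in the run from $h0$, the node $y$ receives a successful trial $(e',u)$ from some node $y'$. This is not the trial $(e,t)$, which fails in that run. By induction, $T^1(y')\le u-1$. There are two cases.

1. If $T^1(y')=u-1$, the same trial occurs and succeeds in the run from $h1$.
2. If $T^1(y')<u-1$, the two activation times of $y'$ differ, so $T^1(y')\ge t$. In the run from $h1$, the edge $e'$ is then tried at a step $u'$ with $t<u'<u$, and $\omega_{e',u'}\ge\omega_{e',u}=1$.

In both cases $T^1(y)\le u$. □
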